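\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newlist{renumerate}{enumerate}{1}
\setlist[renumerate]{label=\textup{(\roman*)}}
\newcommand{\HH}{\mathbb H}
\newcommand{\KK}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Lp}{\mathrm L}
\newcommand{\SF}{\mathcal S_F}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x^{\star}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{A Pathwise Proof of Convergence for Stochastic Subgradient Flows\\
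with Tikhonov Regularization in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maulen-Soto, Fadili and Attouch proved that a convex subgradient flow with square-integrable noise converges weakly to a minimizer, almost surely, and that a vanishing Tikhonov term makes it converge strongly to the minimizer of least norm. We give a short proof of both theorems. When the noise terms of It\^o's formula are subtracted from the squared distance to a point, what remains satisfies an ordinary differential inequality, valid for all points on a single event of probability one. Strong convergence follows from it by an integrating factor, and weak convergence by choosing the point on the trajectory itself. The proof does not use the Robbins--Siegmund theorem, Barbalat's lemma or any result on the deterministic flow. For strong convergence it needs only that the Tikhonov parameter vanishes and is not integrable.
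\end{abstract}

\section{Introduction}

\subsection{Problem statement}

Let $\HH$ and $\KK$ be separable real Hilbert spaces. We are concerned with the problem
\begin{equation}\tag{P}\label{P}
\min_{x\in\HH}F(x):=f(x)+g(x),
\end{equation}
where, throughout the paper,
\begin{equation}\tag{$\mathrm H_0$}\label{H0}
\begin{cases}
f:\HH\to\R\text{ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz, $L>0$};\\
g:\HH\to\R\cup\{+\infty\}\text{ is convex, proper and lower semicontinuous (lsc)};\\
\SF:=\argmin F\text{ is not empty}.
\end{cases}
\end{equation}
We write $\xs$ for the element of least norm of $\SF$. For $\eps\ge0$ we set $F_\eps:=F+\frac\eps2\norm{\cdot}^2$, and for $\eps>0$ we call $x_\eps$ the minimizer of $F_\eps$.

The regularized noisy subgradient flow associated with \eqref{P} is
\begin{equation}\tag{SDI-TA}\label{SDITA}
\begin{cases}
dX(t)\in-\partial F(X(t))\,dt-\eps(t)X(t)\,dt+\sigma(t,X(t))\,dW(t),\quad t>t_0;\\
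X(t_0)=X_0.
\end{cases}
\end{equation}
Here $W$ is a cylindrical Brownian motion on $\KK$, the function $\eps:[t_0,+\infty[\to\R_+$ is locally integrable, and $X_0\in\Lp^\nu(\Omega;\HH)$ is $\mathcal F_{t_0}$-measurable, with $\nu\ge2$. The choice $\eps\equiv0$ is allowed. The diffusion term $\sigma$ is measurable, takes its values in the Hilbert--Schmidt operators from $\KK$ to $\HH$, and always satisfies
\begin{equation}\tag{H}\label{H}
\begin{cases}
\sigma_\infty(t):=\sup_{x\in\HH}\norm{\sigma(t,x)}_{\HS}\text{ is bounded on }[t_0,+\infty[;\\
\norm{\sigma(t,x)-\sigma(t,y)}_{\HS}\le L_0\norm{x-y}\text{ for all $t\ge t_0$ and $x,y\in\HH$}.
\end{cases}
\end{equation}

Suppose that $\sigma_\infty$ is square-integrable. The main theorem of Maulen-Soto, Fadili and Attouch \cite[Theorem~4.1]{MFA} states that $X(t)\to\xs$ strongly, almost surely (a.s.), under a well-posedness condition recalled in Section~\ref{sec:sdi} and the three conditions
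\begin{gather}
\eps(t)\to0\quad\text{as }t\to+\infty,\tag{$T_1$}\label{t1}\\
\int_{t_0}^{+\infty}\eps(t)\,dt=+\infty,\tag{$T_2$}\label{t2}\\
\int_{t_0}^{+\infty}\eps(t)\bigl(\norm{\xs}^2-\norm{x_{\eps(t)}}^2\bigr)\,dt<+\infty.\tag{$T_3$}\label{t3}
\end{gather}
(The product $\eps(\norm{\xs}^2-\norm{x_\eps}^2)$ is read as $0$ when $\eps=0$.) Its companion \cite[Theorem~3.6]{MFA} gives a.s.\ weak convergence to a minimizer when $\eps\equiv0$ and $g$ is continuous. Our goal is a simpler proof of these results.

\subsection{Contributions}

We prove both theorems, including their well-posedness and integrability assertions, from textbook convex analysis and stochastic calculus. There are two observations.

The first concerns the Tikhonov term. Let $N$ be the sum of the martingale and second-order terms in It\^o's formula for $\norm{X-\xs}^2$. Then $\norm{X-\xs}^2-N$ is absolutely continuous, so an integrating factor can be used on each path. For every $\delta>0$ and all large $T\le t$, this gives
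\begin{equation}\label{eq:key}
\norm{X(t)-\xs}^2\le e^{-\int_T^t\eps}\,\norm{X(T)-\xs}^2+\delta+\max_{T\le s\le t}\bigl(N(t)-N(s)\bigr).
\end{equation}
The same estimate holds with $T=t_0$ and $\delta=\norm{\xs}^2$. In that form it bounds the moments of $X$ and hence makes $N$ converge. Strong convergence can then be read off \eqref{eq:key}. Condition \eqref{t3} plays no part in this. It is used only for the two integral estimates of the theorem, which can fail without it.

The second observation is that the noise in It\^o's formula for $\norm{X-z}^2$ is an affine function of $z$. One null set therefore serves for all $z$, and $z$ may be chosen after the path is known. Taking for $z$ a recent position of the trajectory where $F$ is nearly minimal proves weak convergence, with no continuity assumption on $g$. Table~\ref{table} lists what these observations replace.

\begin{table}[ht]
\centering\small
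\begin{tabular}{|p{3.7cm}|p{7cm}|p{4cm}|}
\hline
\textbf{Step}&\textbf{Earlier proofs}&\textbf{This paper}\\\hline
$X(t)\to\xs$&Robbins--Siegmund theorem and \eqref{t3} \cite{MFA}; or existence and convergence of the deterministic flow, then comparison with it \cite{GPS}&Estimate \eqref{eq:key}\\\hline
$\norm{X(t)-z}$ converges for all $z\in\SF$ ($\eps\equiv0$)&Robbins--Siegmund theorem for each $z$, then a density argument \cite{MFA,GPS}&A bounded monotone function converges\\\hline
Weak cluster points are minimizers ($\eps\equiv0$)&Bounded subgradients and a Barbalat-type argument \cite{MFA}&The choice $z=X(s)$\\\hline
\end{tabular}
\caption{Ingredients of the convergence proofs.}\label{table}
\end{table}

\subsection{Relation to prior work}

Without noise, weak convergence is due to Bruck \cite{Bruck}, and strong convergence under \eqref{t1} and \eqref{t2} to Cominetti, Peypouquet and Sorin \cite{CPS}. We use the same Lyapunov function as these works and \cite{MFA}. Lemma~\ref{lem:gap}(i), and its use for the integral estimates, come from \cite{MFA}.

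The closest later work is that of Garrido, P\'erez-Aros and Staudigl \cite{GPS}. They treat maximal monotone operators on $\R^d$, with a more general notion of solution. In their Section~6 they obtain convergence to the least-norm zero without \eqref{t3}, by comparing the process with the deterministic trajectory. We therefore claim no priority for dispensing with \eqref{t3}. Colao and Foglia \cite{CF} use a similar comparison for a discrete anchored gradient method in Hilbert spaces. A comparison proof has to establish two limits, one for the deterministic trajectory and one for the difference. Estimate \eqref{eq:key} is obtained by the computation needed for the first limit alone, with one extra term.

Several of our devices are known in other settings. Proving that the accumulated noise converges and then arguing on each path is classical in stochastic approximation; see Derman and Sacks \cite{DS}. Lemma~\ref{lem:gron} is a continuous-time relative of Xu's lemma \cite{Xu}. Inequalities over all test points underlie the theory of stochastic variational inequalities \cite{BR}, and noise bounds that are uniform in the test point are used for gap functions in \cite[Proposition~3.5]{LSSPQ}. Shamir and Zhang \cite{SZ} use a past iterate as the test point to bound the last iterate of stochastic gradient descent in expectation. The stopping argument for the moments is standard, and the existence proof is the Yosida method of Br\'ezis \cite{Brezis} and Pettersson \cite{Pet}.

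\subsection{Organization of the paper}

Section~\ref{sec:prelim} states the classical facts that we use and proves two elementary lemmas. Section~\ref{sec:sdi} derives the pathwise inequality and weak convergence. Section~\ref{sec:tik} proves the main theorem, and does not depend on Section~\ref{sec:weak}. Well-posedness is proved in Appendix~\ref{app}.

\section{Notation and Preliminaries}\label{sec:prelim}

We use the following facts from convex analysis \cite{BC}. The function $F$ is weakly lsc, $\partial F=\nabla f+\partial g$, the operators $\nabla f$ and $\partial g$ are monotone, and
\begin{equation}\label{eq:smooth}
\tfrac1{2L}\norm{\nabla f(x)-\nabla f(z)}^2\le f(x)-f(z)-\dotp{\nabla f(z)}{x-z}\qquad\text{for all }x,z\in\HH.
\end{equation}
For $\lambda>0$, the resolvent $J_\lambda:=(I+\lambda\partial g)^{-1}$ is defined on all of $\HH$ and is nonexpansive. The Yosida approximation $A_\lambda:=(I-J_\lambda)/\lambda$ is Lipschitz, and $A_\lambda x\in\partial g(J_\lambda x)$.

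\subsection{Deterministic results}

The first lemma is Gr\"onwall's inequality with a perturbation that is merely continuous.

\begin{lemma}\label{lem:gron}
Let $\delta\ge0$, and let $V\ge0$ and $N$ be continuous functions on $[T,t]\subset[t_0,+\infty[$. Suppose that $V-N$ is absolutely continuous and that $(V-N)'+\eps V\le\eps\delta$ almost everywhere (a.e.). Then
\[
V(t)\le e^{-\int_T^t\eps}\,V(T)+\delta+\max_{T\le s\le t}\bigl(N(t)-N(s)\bigr).
\]
\end{lemma}

\begin{proof}
Call the maximum $m$, and set $y(s):=V(s)+N(t)-N(s)-m-\delta$. Then $y\le V-\delta$, so $y'=(V-N)'\le-\eps(V-\delta)\le-\eps y$. Thus $y(s)e^{\int_T^s\eps}$ is non-increasing, and
\[
V(t)-m-\delta=y(t)\le e^{-\int_T^t\eps}\,y(T)\le e^{-\int_T^t\eps}\,V(T).\qedhere
\]
\end{proof}

The second lemma says that $\xs$ minimizes $F_\eps$ up to $o(\eps)$.

\begin{lemma}\label{lem:gap}
Set $\Delta(\eps):=2\bigl(F_\eps(\xs)-\inf F_\eps\bigr)$ for $\eps\ge0$.
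\begin{renumerate}
\item $\Delta(\eps)\le\eps(\norm{\xs}^2-\norm{x_\eps}^2)\le\eps\norm{\xs}^2$.
\item For every $\delta>0$, we have $\Delta(\eps)\le\eps\delta$ for all sufficiently small $\eps$.
\end{renumerate}
\end{lemma}

\begin{proof}
By definition, $\Delta(\eps)$ is the supremum over $x$ of
\begin{equation}\label{eq:gap}
\eps\bigl(\norm{\xs}^2-\norm x^2\bigr)-2\bigl(F(x)-\min F\bigr).
\end{equation}
It is $0$ if $\eps=0$ and is attained at $x_\eps$ otherwise, which gives (i). For (ii), let $C$ be the possibly empty ball $\{x:\norm x^2\le\norm{\xs}^2-\delta\}$. Outside $C$, the quantity \eqref{eq:gap} is at most $\eps\delta$. Since $C$ is weakly compact and misses $\SF$, there is $c>0$ such that $F\ge\min F+c$ on $C$. So \eqref{eq:gap} is nonpositive on $C$ once $\eps\norm{\xs}^2\le2c$.
\end{proof}

\subsection{Stochastic differential equations}

We work on a complete filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$. The space $S^\nu_\HH[t_0]$ consists of the continuous adapted $\HH$-valued processes $X$ such that $\EE\sup_{[t_0,T]}\norm X^\nu<+\infty$ for every finite $T$. Indistinguishable processes are identified. We use four classical facts; see \cite[Chapters~4 and~7]{DZ} and \cite[Chapter~IV]{RY}. All integrands below are progressively measurable.

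\begin{enumerate}[label=(S\arabic*)]
\item\label{ito} \emph{It\^o's formula.} Let $dZ=a\,dt+G\,dW$, where $\norm a+\norm G_{\HS}^2$ is a.s.\ locally integrable. Then
\[
d\norm Z^2=\bigl(2\dotp Za+\norm G_{\HS}^2\bigr)dt+2\dotp{G^*Z}{dW}.
\]
The last term defines a continuous local martingale with quadratic variation $4\int\norm{G^*Z}^2dt$.

\item\label{doob} \emph{Doob's inequality.} If $\EE\norm G_{\HS}^2$ is locally integrable, then $I(t):=\int_{t_0}^tG\,dW$ is a centered continuous martingale, and
\[
\EE\sup_{s\le t<T}\norm{I(t)-I(s)}^2\le4\,\EE\int_s^T\norm G_{\HS}^2\,dt,\qquad t_0\le s<T\le+\infty.
\]
In particular, $I(t)$ converges in norm a.s.\ if $\EE\int_{t_0}^{+\infty}\norm G_{\HS}^2dt<+\infty$. Indeed, the diameter of $I([s,+\infty[)$ is then non-increasing in $s$ and tends to $0$ in $\Lp^2(\Omega)$.

\item\label{bdg} \emph{Burkholder--Davis--Gundy inequality.} For $p\ge1$ there is a constant $c_p$ such that, for every real continuous local martingale $M$ starting at $0$ and every bounded stopping time $\tau$,
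\[
\bigl\lVert\sup\nolimits_{t\le\tau}|M(t)|\bigr\rVert_{\Lp^p}\le c_p\bigl\lVert\langle M\rangle_\tau^{1/2}\bigr\rVert_{\Lp^p}.
\]

\item\label{lip} \emph{Lipschitz equations.} Consider a stochastic differential equation whose coefficients are measurable, Lipschitz in $x$ and bounded at $x=0$, uniformly on bounded time intervals. For square-integrable initial data it has a unique solution in $S^2_\HH[t_0]$.
\end{enumerate}

\section{Stochastic differential inclusions}\label{sec:sdi}

\subsection{Existence, uniqueness and a pathwise inequality}

Set $b(t,x):=-\nabla f(x)-\eps(t)x$. We use the notion of solution of \cite{MFA}.

\begin{definition}\label{def}
A solution of \eqref{SDITA} is a pair $(X,\eta)$ of continuous adapted processes such that, a.s.:
\begin{renumerate}
\item $\eta$ is locally absolutely continuous, $\eta(t_0)=0$, $\eta'$ is locally square-integrable, and $\eta'(t)\in\partial g(X(t))$ for a.e.\ $t$;
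\item for all $t\ge t_0$,
\begin{equation}\label{eq:sol}
X(t)=X_0+\int_{t_0}^tb(s,X(s))\,ds-\eta(t)+\int_{t_0}^t\sigma(s,X(s))\,dW(s).
\end{equation}
\end{renumerate}
\end{definition}

We take for $\eta'$ the progressively measurable version given by left difference quotients. If $\dom\partial g$ is closed, as is assumed in \cite{MFA}, then (i) and continuity give $X(t)\in\dom\partial g$ for every $t$.

For $\lambda>0$, let $X_\lambda\in S^2_\HH[t_0]$ solve
\[
dX_\lambda=\bigl(b(t,X_\lambda)-A_\lambda X_\lambda\bigr)dt+\sigma(t,X_\lambda)\,dW,\qquad X_\lambda(t_0)=X_0.
\]
It exists by \ref{lip}, applied to the unknown $e^{\int_{t_0}^t\eps}X_\lambda(t)$ if $\eps$ is not locally bounded. The well-posedness condition of \cite{MFA} is
\begin{equation}\tag{$\mathrm H_\lambda$}\label{Hl}
\limsup_{\lambda\downarrow0}\,\EE\int_{t_0}^T\norm{A_\lambda X_\lambda(t)}^2dt<+\infty\qquad\text{for every finite }T>t_0.
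\end{equation}

\begin{theorem}\label{thm:exist}
Under \eqref{H0}, \eqref{H} and \eqref{Hl}, the inclusion \eqref{SDITA} has a unique solution $(X,\eta)$, and $X\in S^\nu_\HH[t_0]$.
\end{theorem}

The proof is in Appendix~\ref{app}. It is the only place where \eqref{Hl} is used.

\begin{remark}
Theorems~3.3 and~3.6 of \cite{MFA} write $\eta\in C^1$. This has to be read as absolute continuity, as in the definition of a solution. Indeed, for $\HH=\R$, $g=|\cdot|$, $f=0$, $\sigma=0$, $\eps=0$ and $X_0=1$, one finds $\eta(t)=\min(t-t_0,1)$.
\end{remark}

Given any solution $X$, define
\begin{gather*}
B(t):=\int_{t_0}^t\sigma(s,X(s))\,dW(s),\qquad
M(t):=2\int_{t_0}^t\dotp{\sigma(s,X(s))^*(X(s)-\xs)}{dW(s)},\\
N(t):=M(t)+\int_{t_0}^t\norm{\sigma(s,X(s))}_{\HS}^2\,ds,\qquad
N_z(t):=N(t)+2\dotp{\xs-z}{B(t)}\quad(z\in\HH).
\end{gather*}

\begin{proposition}\label{prop:path}
Outside a single null set, the following holds for every $z\in\dom F$. The function $\norm{X-z}^2-N_z$ is locally absolutely continuous and, for a.e.\ $t$,
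\begin{equation}\label{eq:path}
\frac d{dt}\Bigl(\norm{X(t)-z}^2-N_z(t)\Bigr)+\eps(t)\norm{X(t)-z}^2\le2\bigl(F_{\eps(t)}(z)-F_{\eps(t)}(X(t))\bigr).
\end{equation}
In particular, $V:=\norm{X-\xs}^2$ satisfies
\begin{equation}\label{eq:V}
(V-N)'(t)+\eps(t)V(t)\le\Delta(\eps(t))\qquad\text{for a.e.\ }t.
\end{equation}
\end{proposition}

\begin{proof}
Let $u:=\nabla f(X)+\eta'$. By Definition~\ref{def} and \ref{ito}, outside one null set we have $u\in\partial F(X)$ a.e.\ and, for all $t$,
\[
X(t)-B(t)=X_0-\int_{t_0}^t(u+\eps X)\,ds,\qquad
V(t)-N(t)=V(t_0)-2\int_{t_0}^t\dotp{u+\eps X}{X-\xs}\,ds.
\]
Fix such a path and any $z\in\dom F$. Since $\norm{X-z}^2=V+2\dotp{\xs-z}{X-\xs}+\norm{\xs-z}^2$, the function $\norm{X-z}^2-N_z$ is a primitive of $-2\dotp{u+\eps X}{X-z}$. Now use
\[
\dotp u{X-z}\ge F(X)-F(z)\qquad\text{and}\qquad2\dotp X{X-z}=\norm X^2-\norm z^2+\norm{X-z}^2.\qedhere
\]
\end{proof}

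\begin{proposition}\label{prop:mom}
Every solution $X$ belongs to $S^\nu_\HH[t_0]$. If $\sigma_\infty\in\Lp^2([t_0,+\infty[)$, then $\EE\sup_{t\ge t_0}\norm{X(t)}^\nu<+\infty$, the process $M$ is a centered martingale, and $B(t)$ and $N(t)$ converge a.s.\ as $t\to+\infty$.
\end{proposition}

\begin{proof}
Let $T\le+\infty$ be such that $\vartheta:=(\int_{t_0}^T\sigma_\infty^2)^{1/2}$ is finite. Set
\[
\tau_n:=T\wedge(t_0+n)\wedge\inf\{t\ge t_0:V(t)\ge n\},\qquad Y_n:=\max_{[t_0,\tau_n]}V,\qquad p:=\nu/2.
\]
Since $Y_n\le\max(n,V(t_0))$, we have $Y_n\in\Lp^p$. By \eqref{eq:V} and Lemma~\ref{lem:gap}(i), Lemma~\ref{lem:gron} applies on every interval $[t_0,t]$ with $\delta=\norm{\xs}^2$. Hence
\[
Y_n\le V(t_0)+\norm{\xs}^2+\vartheta^2+2\max_{[t_0,\tau_n]}|M|.
\]
We have $\langle M\rangle_{\tau_n}\le4\vartheta^2Y_n$, so \ref{bdg} and Jensen's inequality give
\[
\norm{Y_n}_{\Lp^p}\le\norm{V(t_0)}_{\Lp^p}+\norm{\xs}^2+\vartheta^2+4c_p\vartheta\,\norm{Y_n}_{\Lp^p}^{1/2}.
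\]
Thus $\norm{Y_n}_{\Lp^p}$ is bounded in $n$, and both moment bounds follow by monotone convergence. If $\sigma_\infty\in\Lp^2$, then $\EE\int_{t_0}^{+\infty}(1+V)\sigma_\infty^2\,dt<+\infty$. So \ref{doob} applies to $B$ and $M$, and the remaining claims follow.
\end{proof}

\subsection{Almost sure weak convergence of the trajectory}\label{sec:weak}

The next statement is \cite[Theorem~3.6]{MFA}, without the continuity assumption on $g$.

\begin{theorem}\label{thm:weak}
Assume \eqref{H0}, \eqref{H} and \eqref{Hl}, with $\eps\equiv0$. Then \eqref{SDITA} has a unique solution $X\in S^\nu_\HH[t_0]$. If $\sigma_\infty\in\Lp^2([t_0,+\infty[)$, then:
\begin{renumerate}
\item $\EE\sup_{t\ge t_0}\norm{X(t)}^\nu<+\infty$.
\item Almost surely, $X$ is bounded and $\lim_{t\to+\infty}\norm{X(t)-z}$ exists for every $z\in\SF$.
\item $\nabla f$ is constant on $\SF$. Almost surely, $\nabla f(X(t))\to\nabla f(\xs)$ strongly and
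\[
\int_{t_0}^{+\infty}\bigl(F(X(t))-\min F\bigr)dt<+\infty.
\]
\item $X(t)$ converges weakly a.s.\ to an $\SF$-valued random variable.
\end{renumerate}
\end{theorem}

\begin{proof}
Well-posedness and (i) are Theorem~\ref{thm:exist} and Proposition~\ref{prop:mom}. Fix a path on which Proposition~\ref{prop:path} holds, $X$ is bounded, and $B$ and $N$ converge. Every $N_z$ then converges. Integrating \eqref{eq:path} gives, for all $s\le t$ and $z\in\dom F$,
\begin{equation}\label{eq:int}
\norm{X(t)-z}^2+2\int_s^t\bigl(F(X(\tau))-F(z)\bigr)d\tau\le\norm{X(s)-z}^2+N_z(t)-N_z(s).
\end{equation}

(ii) For $z\in\SF$, the function $\norm{X-z}^2-N_z$ is non-increasing and bounded below. Hence it converges, and so does $\norm{X-z}$.

(iii) The integral is finite by \eqref{eq:int} with $z=\xs$ and $s=t_0$. Therefore
\[
e(t):=\int_{t-1}^t\bigl(F(X(\tau))-\min F\bigr)d\tau\longrightarrow0.
\]
For $t\ge t_0+1$, choose $s_t\in[t-1,t]$ such that $z_t:=X(s_t)$ satisfies $F(z_t)-\min F\le e(t)$. Then \eqref{eq:int} with $s=s_t$ and $z=z_t$ yields
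\begin{equation}\label{eq:near}
\norm{X(t)-z_t}^2\le2e(t)+N(t)-N(s_t)+2\dotp{\xs-z_t}{B(t)-B(s_t)}\longrightarrow0.
\end{equation}
Since $-\nabla f(\xs)\in\partial g(\xs)$, inequality \eqref{eq:smooth} gives
\[
\norm{\nabla f(x)-\nabla f(\xs)}^2\le2L\bigl(F(x)-\min F\bigr)\qquad\text{for all }x\in\HH.
\]
So $\nabla f$ is constant on $\SF$, and $\nabla f(z_t)\to\nabla f(\xs)$. By \eqref{eq:near} and Lipschitz continuity, $\nabla f(X(t))$ has the same limit.

(iv) By \eqref{eq:near}, every weak sequential cluster point of $X(t)$ at infinity is also one of $z_t$. It lies in $\SF$, because $F(z_t)\to\min F$ and $F$ is weakly lsc. We finish with Opial's argument \cite{Opial}. If $z$ and $z'$ are two such points, then $\dotp{X(t)}{z-z'}$ converges by (ii). Hence $\dotp z{z-z'}=\dotp{z'}{z-z'}$, that is, $z=z'$. The bounded path $X$ thus converges weakly to a point of $\SF$. As a function of $\omega$, this limit is weakly measurable, hence measurable since $\HH$ is separable.
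\end{proof}

\section{Tikhonov regularization: Convergence properties}\label{sec:tik}

\subsection{Almost sure convergence to the minimal norm solution}

We now prove the main theorem. Items (i)--(iv) are those of \cite[Theorem~4.1]{MFA}, where \eqref{t1}, \eqref{t2} and \eqref{t3} are assumed together.

\begin{theorem}\label{thm:main}
Assume \eqref{H0}, \eqref{H} and \eqref{Hl}. Then \eqref{SDITA} has a unique solution $X\in S^\nu_\HH[t_0]$. Suppose that $\sigma_\infty\in\Lp^2([t_0,+\infty[)$. Then \eqref{t1} and \eqref{t2} together imply \textup{(ii)} and \textup{(iv)} below, and \eqref{t3} implies \textup{(i)} and \textup{(iii)}:
\begin{renumerate}
\item $\int_{t_0}^{+\infty}\eps(t)\,\EE\norm{X(t)-\xs}^2\,dt<+\infty$.
\item Almost surely, $\lim_{t\to+\infty}\norm{X(t)-\xs}$ exists and $\sup_{t\ge t_0}\norm{X(t)}<+\infty$.
\item $\int_{t_0}^{+\infty}\eps(t)\norm{X(t)-\xs}^2\,dt<+\infty$ a.s.
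\item $X(t)\to\xs$ strongly as $t\to+\infty$, a.s.
\end{renumerate}
\end{theorem}

\begin{proof}
Well-posedness is Theorem~\ref{thm:exist}.

Assume \eqref{t1} and \eqref{t2}. By Propositions~\ref{prop:path} and~\ref{prop:mom}, on almost every path \eqref{eq:V} holds and $N$ converges. Fix such a path and $\delta>0$. By \eqref{t1} and Lemma~\ref{lem:gap}(ii), we can choose $T$ so large that
\[
\Delta(\eps(t))\le\eps(t)\delta\quad\text{and}\quad N(t)-N(s)\le\delta\qquad\text{for all }s,t\ge T.
\]
Lemma~\ref{lem:gron} then gives
\[
V(t)\le e^{-\int_T^t\eps}\,V(T)+2\delta\qquad\text{for all }t\ge T.
\]
By \eqref{t2}, $\limsup_{t\to+\infty}V(t)\le2\delta$. Since $\delta$ is arbitrary, (iv) holds. The path is continuous, so (ii) follows.

Now assume \eqref{t3}. Integrate \eqref{eq:V}, use Lemma~\ref{lem:gap}(i) and take expectations. Since $V\ge0$ and $\EE M(t)=0$,
\[
\EE\int_{t_0}^t\eps(s)V(s)\,ds\le\EE V(t_0)+\int_{t_0}^t\sigma_\infty^2(s)\,ds+\int_{t_0}^t\eps(s)\bigl(\norm{\xs}^2-\norm{x_{\eps(s)}}^2\bigr)ds.
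\]
The right-hand side is bounded in $t$. Monotone convergence and Tonelli's theorem give (i) and (iii).
\end{proof}

\begin{remark}
Under \eqref{t1} and \eqref{t2} we also have $\EE\norm{X(t)-\xs}^\nu\to0$, by (iv), Proposition~\ref{prop:mom} and dominated convergence.
\end{remark}

\subsection{Practical situations}

Let $t_0>0$ and $\eps(t)=t^{-r}$. To verify \eqref{t3}, the authors of \cite{MFA} assume a H\"olderian error bound of exponent $p$ for $F$ and take $\frac{2p}{2p+1}<r\le1$. Theorem~\ref{thm:main} gives strong convergence for every $r\in\,]0,1]$, with no error bound.

On the other hand, \eqref{t1} and \eqref{t2} do not imply (i) or (iii), even without noise. Take $\HH=\R$, $f(x)=\frac12(x-1)^2$, $g=0$, $\sigma=0$, $t_0=1$, $X_0=\frac12$ and $r=\frac13$, so that $\xs=1$. The functions $y:=1-X$ and $a:=\eps/(1+\eps)$ satisfy
\[
(y-a)'+(1+\eps)(y-a)=-a'\ge0,\qquad y(1)=a(1).
\]
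Hence $y\ge a\ge\eps/2$. So $\eps(t)|X(t)-\xs|^2\ge1/(4t)$, which is not integrable.

\section{Conclusion, Perspectives}

Both convergence theorems of \cite{MFA} follow from the ordinary differential inequality \eqref{eq:path} and the convergence of two stochastic integrals. The selection $\eta'$ and condition \eqref{Hl} do not appear in that inequality. It would therefore be natural to establish \eqref{eq:path} for weaker notions of solution, such as reflected processes in infinite dimension, to which the convergence proofs would then apply.

\appendix
\section{Auxiliary results: existence and uniqueness}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Every solution lies in $S^\nu_\HH[t_0]$ by Proposition~\ref{prop:mom}.

\emph{Stability and uniqueness.} Let $X,\widetilde X\in S^2_\HH[t_0]$ satisfy \eqref{eq:sol} with $\eta=\int_{t_0}^\cdot v$ and $\eta=\int_{t_0}^\cdot\tilde v$, respectively. Suppose that $\dotp{v-\tilde v}{X-\widetilde X}\ge-\rho$ a.e., for some process $\rho\ge0$. Apply \ref{ito} to $X-\widetilde X$. The stochastic integral is centered by \ref{doob}, because $\sigma$ is bounded. Since $-b(t,\cdot)$ is monotone, we get
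\[
\EE\norm{X(t)-\widetilde X(t)}^2\le2\,\EE\int_{t_0}^t\rho\,ds+L_0^2\int_{t_0}^t\EE\norm{X(s)-\widetilde X(s)}^2ds.
\]
By Gr\"onwall's inequality,
\begin{equation}\label{eq:stab}
\sup_{t_0\le t\le T}\EE\norm{X(t)-\widetilde X(t)}^2\le2e^{L_0^2(T-t_0)}\,\EE\int_{t_0}^T\rho\,ds.
\end{equation}
For two solutions we may take $\rho=0$, since $\partial g$ is monotone. By continuity, $X$ and $\widetilde X$ are then indistinguishable, and \eqref{eq:sol} determines $\eta$.

\emph{Passage to the limit.} Let $\mathcal E_T$ be the Hilbert space of progressively measurable elements of $\Lp^2(\Omega\times[t_0,T];\HH)$. By \eqref{Hl}, the processes $v_\lambda:=A_\lambda X_\lambda$ are bounded in each $\mathcal E_T$ as $\lambda\downarrow0$. Since $X_\lambda=J_\lambda X_\lambda+\lambda v_\lambda$ and $v_\lambda\in\partial g(J_\lambda X_\lambda)$, monotonicity gives
\[
\dotp{v_\lambda-v_\mu}{X_\lambda-X_\mu}\ge\dotp{v_\lambda-v_\mu}{\lambda v_\lambda-\mu v_\mu}\ge-(\lambda+\mu)\norm{v_\lambda}\norm{v_\mu}.
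\]
By \eqref{eq:stab}, as $\lambda\downarrow0$ the family $(X_\lambda)$ is Cauchy in $C([t_0,T];\Lp^2(\Omega;\HH))$, and hence in $\mathcal E_T$, for every $T$. The two limits agree for a.e.\ $t$; let $Z$ be the progressively measurable one. By a diagonal extraction, there is a sequence $\lambda_n\downarrow0$ along which $v_{\lambda_n}$ converges weakly to a process $v$ in every $\mathcal E_T$. Define continuous adapted processes by
\[
\eta(t):=\int_{t_0}^tv(s)\,ds,\qquad
X(t):=X_0+\int_{t_0}^tb(s,Z(s))\,ds-\eta(t)+\int_{t_0}^t\sigma(s,Z(s))\,dW(s).
\]
Fix $t$ and let $n\to\infty$ in the integral equation for $X_{\lambda_n}(t)$. The terms containing $b$ and $\sigma$ converge strongly in $\Lp^2(\Omega;\HH)$, by the Lipschitz bounds $L+\eps(s)$ and $L_0$ and by \ref{doob}. The term $\int_{t_0}^tv_{\lambda_n}$ converges weakly to $\eta(t)$. Thus $X_{\lambda_n}(t)$ converges weakly to $X(t)$. It follows that $X=Z$ a.e., so $(X,\eta)$ satisfies \eqref{eq:sol}.

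\emph{Identification of $v$.} We use Minty's argument. The processes $P:=J_1(X+v)$ and $Q:=X+v-P$ belong to $\mathcal E_T$, and $Q\in\partial g(P)$. Moreover, $J_{\lambda_n}X_{\lambda_n}=X_{\lambda_n}-\lambda_nv_{\lambda_n}\to X$ strongly in $\mathcal E_T$. By monotonicity,
\[
0\le\dotp{v_{\lambda_n}-Q}{J_{\lambda_n}X_{\lambda_n}-P}_{\mathcal E_T}\longrightarrow\dotp{v-Q}{X-P}_{\mathcal E_T}=-\norm{X-P}_{\mathcal E_T}^2.
\]
Hence $X=P$ and $v=Q\in\partial g(X)$ a.e., and $(X,\eta)$ is a solution.
\end{proof}

\end{document}
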